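\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Ker}{\mathrm{K}_x}
\newcommand{\err}{\widehat{\varepsilon}}

\title{Exact Confidence for Gradient Perturbation Methods\\ by Direct Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cs\'aji and Kis that gradient perturbations yield exact, non-asymptotic, distribution-free confidence regions for kernel methods. The idea is to list the perturbations in the order given by the tie-breaking permutation. Ties are then resolved deterministically, the unperturbed gradient sits at a uniformly random place, and the coverage probability is the average of $m$ integrals whose integrands have a constant sum. No exchangeability argument, rank lemma or separate analysis of ties is needed. The proof covers arbitrary compact groups and random inputs. It also shows that only one entry of the tie-breaking permutation has to be uniformly distributed.
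\end{abstract}

\section{Introduction}

Kernel methods estimate a function from noisy observations, often with little knowledge of how the noise is distributed. \citet{CK} quantify the uncertainty of such estimates assuming only that the noise is {\em invariant} under a known compact group, such as sign changes or permutations. They rank the norm of the gradient of the objective among $m-1$ versions computed from randomly transformed residuals. Their main result (Theorem~2 there) says that the resulting region covers the ideal, noise-free representation of the target function {\em exactly} with the prescribed probability.

Their proof reduces the claim to showing that all $m!$ orderings of the compared quantities are equally likely, and takes this fact from \citet[Theorem~2.17]{K16}. The strategy comes from the Sign-Perturbed Sums method \citep{SPS} and its data perturbation generalizations \citep{KVS}.

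Shorter proofs are available from the theory of {\em randomization tests} \citep{Hoeffding,Dwass}. One route shows that the original and the transformed data are exchangeable, see \citet{Dobriban} for compact groups and \citet{Ramdas} for permutations, and then applies a lemma on the ranks of exchangeable elements with random tie-breaking \citep{CT,TC}. Another route, due to \citet{HG}, re-centers the transformations at an additional random index, and treats ties by a further calculation.

Here, we observe that the construction already contains the random index that such an argument needs: it is the {\em tie-breaking label} of the unperturbed gradient. Using the labels as positions disposes of the ties and randomizes the place of the reference element in one step, after which the coverage probability can be computed directly. The other two ingredients, averaging over the group and counting the accepted indices, are classical \citep{Hoeffding}. The closest earlier argument that we know of is that of \citet{HG}; a comparison is given in Section~\ref{sec:compare}.

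\section{Preliminaries}

We observe possibly random inputs $x=(x_1,\dots,x_n)\in\mathcal{X}^n$ and outputs
\[
y \,=\, y^*+\varepsilon\,\in\,\R^n, \qquad y_i^*\,\doteq\, f_*(x_i),
\]
where $f_*:\mathcal{X}\to\R$ is a fixed unknown function and $\varepsilon$ is the noise vector. A kernel $k$ defines the models $f_\alpha\doteq\sum_{i=1}^n\alpha_i\,k(\cdot,x_i)$, for $\alpha\in\R^n$, and the {\em Gram matrix} $[\Ker]_{i,j}\doteq k(x_i,x_j)$. The {\em residual vector} of $f_\alpha$ is $\err(\alpha)\doteq y-\Ker\alpha$.

\begin{definition}
A coefficient vector $\alpha^*$ is {\em ideal} if $\Ker\alpha^*=y^*$, equivalently, if $\err(\alpha^*)=\varepsilon$.
\end{definition}

As usual, all maps applied to random elements, including the group action below, are understood to be jointly measurable in their arguments.

\section{The Gradient Perturbation Framework}

This section recalls the assumptions and the construction of \citet{CK}, and then proves their theorem.

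\subsection{Distributional Invariance}

Let $\Gr$ be a compact group of transformations of $\R^n$. It may be infinite or non-commutative, and its elements need not be linear. We write both composition and evaluation by juxtaposition.

\begin{definition}
A random vector $v$ is {\em distributionally invariant} under $\Gr$ if $uv$ is distributed as $v$, for each fixed $u\in\Gr$.
\end{definition}

The {\em uniform} distribution on $\Gr$ is its Haar probability measure, $\mu$. We only use that it is {\em right invariant}: if $G$ has distribution $\mu$, then so does $Gu$, for each fixed $u\in\Gr$ \citep[Chapter~2]{Folland}.

\subsection{Main Assumptions}

\begin{assumption}\label{A1}
The kernel is strictly positive definite, and the inputs are almost surely distinct.
\end{assumption}

Thus, $\Ker$ is almost surely invertible, and the ideal vector $\alpha^*=\Ker^{-1}y^*$ is a function of $x$ alone.

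\begin{assumption}\label{A2}
The noise $\varepsilon$ is independent of $x$.
\end{assumption}

\begin{assumption}\label{A3}
The noise $\varepsilon$ is distributionally invariant under a known compact group $\Gr$.
\end{assumption}

\begin{assumption}\label{A4}
The objective of the kernel method has a gradient, or a selected subgradient, with respect to $\alpha$ that can be written as $\bar g(x,\alpha,\err(\alpha))$, for some function $\bar g$.
\end{assumption}

\subsection{Perturbed Gradients and Normalized Ranks}

Fix integers $0<q<m$. Let $G_0$ be the identity, let $G_1,\dots,G_{m-1}$ have distribution $\mu$, and let $\pi$ be a uniformly random permutation of $\{0,\dots,m-1\}$. These are drawn independently of each other and of $(x,\varepsilon)$. Given a weighting matrix $\Psi(x)$, put
\[
Z_i(\alpha)\,\doteq\,\big\|\,\Psi(x)\,\bar g\big(x,\alpha,G_i\,\err(\alpha)\big)\big\|^2,\qquad i=0,\dots,m-1.
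\]
Write $Z_i\prec_\pi Z_j$ if $Z_i<Z_j$, or if $Z_i=Z_j$ and $\pi(i)<\pi(j)$. The {\em normalized rank} and the {\em confidence region} of level $p\doteq1-q/m$ are
\[
\mathcal{R}(\alpha)\,\doteq\,\frac1m\Big[\,1+\sum_{i=1}^{m-1}\mathbb{I}\big(Z_i(\alpha)\prec_\pi Z_0(\alpha)\big)\Big],
\qquad
A_p\,\doteq\,\{\,\alpha:\mathcal{R}(\alpha)\le p\,\}.
\]
In words, $\alpha\in A_p$ when $Z_0(\alpha)$ is among the first $m-q$ elements in the order $\prec_\pi$.

\subsection{Exact Confidence}

\begin{theorem}[\citealp{CK}]\label{thm}
If Assumptions \ref{A1}--\ref{A4} hold, then for all integers $0<q<m$,
\[
\PP(\,\alpha^*\in A_p\,)\,=\,1-\frac qm.
\]
\end{theorem}

\begin{proof}
Since $\err(\alpha^*)=\varepsilon$ and $\alpha^*$ is a function of $x$, we have $Z_i(\alpha^*)=T(x,G_i\varepsilon)$, where $T(x,v)\doteq\|\Psi(x)\,\bar g(x,\alpha^*,v)\|^2$.

For a deterministic list $h=(h_0,\dots,h_{m-1})\in\Gr^m$, sort the indices $\ell=0,\dots,m-1$ by increasing value of $T(x,h_\ell\,\varepsilon)$, putting the smaller index first in a tie. Let $F_j(h)$ be the probability that $j$ is among the first $m-q$ indices. With $hu\doteq(h_0u,\dots,h_{m-1}u)$, for $u\in\Gr$, we have
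\begin{equation}\label{eq:F}
\sum_{j=0}^{m-1}F_j(h)\,=\,m-q
\qquad\text{and}\qquad
F_j(hu)\,=\,F_j(h),
\end{equation}
because exactly $m-q$ indices are always selected, and because $(x,u\varepsilon)$ is distributed as $(x,\varepsilon)$, by Assumptions \ref{A2} and \ref{A3}.

Now fix the value of $\pi$, put $j\doteq\pi(0)$, and define the list $H$ by $H_{\pi(i)}\doteq G_i$. For this list, index $\pi(i)$ carries the value $Z_i(\alpha^*)$, so the sorting above is the order $\prec_\pi$. Hence, $\alpha^*\in A_p$ if and only if $j$ is selected, and
\begin{equation}\label{eq:cond}
\PP(\,\alpha^*\in A_p\mid\pi\,)\,=\,\EE\,F_j(H)\,=\int_{\Gr}\EE\,F_j(Hu)\,\mu(du)\,=\int_{\Gr^m}F_j\,d\mu^m .
\end{equation}
The first equality holds as $H$ is independent of $(x,\varepsilon)$, and the second by \eqref{eq:F}. The third is Fubini's theorem, since $Hu$ has $u$ in place $j$ and, by right invariance, independent uniform entries elsewhere. Finally, $\pi(0)$ is uniform, so \eqref{eq:cond} and \eqref{eq:F} give
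\[
\PP(\,\alpha^*\in A_p\,)\,=\,\frac1m\sum_{j=0}^{m-1}\int_{\Gr^m}F_j\,d\mu^m\,=\,\frac{m-q}{m}.\qedhere
\]
\end{proof}

\section{Consequences and Comparisons}

The proof is now complete. In this section we record a by-product, and use it to identify the steps of the earlier arguments that have been removed.

\subsection{Tie-Breaking by a Single Random Index}

\begin{corollary}\label{cor}
Let $\pi$ have any given distribution, still independent of the other random elements. Then the conclusion of Theorem \ref{thm} holds for every $q$ and every model satisfying Assumptions \ref{A1}--\ref{A4} if and only if $\pi(0)$ is uniform on $\{0,\dots,m-1\}$.
\end{corollary}

\begin{proof}
The proof above uses the distribution of $\pi$ only through that of $\pi(0)$. Conversely, take $\varepsilon=0$ and the group of sign changes. Then all $Z_i(\alpha^*)$ coincide, and $m\mathcal{R}(\alpha^*)=1+\pi(0)$. Exactness means $\PP(\pi(0)<m-q)=(m-q)/m$, for all $0<q<m$, so $\pi(0)$ is uniform.
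\end{proof}

For example, it is enough to draw one uniform index $J\in\{0,\dots,m-1\}$ and let $\pi$ swap $0$ and $J$, leaving the other indices fixed.

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

A complete proof of Theorem \ref{thm} by {\em exchangeability} has four steps:
\begin{enumerate}
\item[(i)] average over the group to show that the $Z_i(\alpha^*)$ are exchangeable;
\item[(ii)] deduce that the labeled pairs $(Z_i(\alpha^*),\pi(i))$ are exchangeable and distinct;
\item[(iii)] check that permuting the pairs permutes their ranks, so that all $m$ ranks have the same distribution;
\item[(iv)] count the ranks to identify this distribution.
\end{enumerate}
For (i), see \citet[proof of Theorem~2.1]{Dobriban} and \citet[Section~2.5]{Ramdas}; for (ii), see \citet[Theorem~1]{CT}; and for (iii)--(iv), see \citet[Lemma~3.2]{TC}. Our proof keeps the counting and one group average, applied to a single scalar function. It does not establish exchangeability, and it has no steps (ii) and (iii). Indeed, it applies verbatim in cases where their conclusions are {\em false}. For the swap above with $m\ge3$, we have $\PP(\pi(0)=1)=1/m$, but $\PP(\pi(1)=1)=1-1/m$, so the labeled pairs are not exchangeable. If all values tie, then the ranks are not identically distributed, and only $m$ of the $m!$ orderings occur. Thus, the uniform ordering property used by \citet{CK} fails there, too.

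The {\em re-centering} argument of \citet[first proof of Theorem~2]{HG}, stated for finite groups, also ends by averaging over a uniform index. There, the index is an extra random variable, and one uses that the re-centered list of transformations has the original distribution up to reordering. This gives an inequality. Exactness in the presence of ties is their Proposition~3, which follows from a further calculation with the numbers of statistics above and at the critical value. To obtain Theorem \ref{thm}, one must then match their randomized decision with the rule $\prec_\pi$. In our proof, the substitution $H_{\pi(i)}=G_i$ replaces the extra index, the reordering and both steps concerning ties.

\section{Conclusions}

We proved the {\em exact coverage} of gradient perturbation confidence regions, under the original assumptions, from the two identities in \eqref{eq:F}. Beyond these, only Fubini's theorem and the invariance of the uniform distribution were used. The simplification comes from letting the {\em tie-breaking permutation} choose the position of the reference element. Since the form of $T$ played no role, the same proof applies to any real-valued measurable statistic of the inputs and the transformed residuals.

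\end{document}
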